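\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\conv}{\mathrm{conv}}

\title{A Simpler Understanding of Margin Maximization:\\
The Perceptron Stays Inside a Paraboloid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a matrix with unit columns and margin $\rho>0$. Ramdas and Pe\~na
showed that after $t$ steps the direction of the Normalized Perceptron is within
$4/(\rho\sqrt t)$ of the maximum-margin direction. We prove this theorem, with
$\sqrt2$ in place of $4$, by a three-line induction showing that the unnormalized
iterates never leave a fixed paraboloid. Earlier proofs rely on duality or on a
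first-order optimality condition. Ours needs only the definition of the margin
and the expansion of two squares. A second short induction gives their margin
version of Gordan's theorem without a minimax or separation theorem.
\end{abstract}

\section{Introduction}

Let $a_1,\dots,a_n\in\R^d$ be the columns of a matrix $A$. Finding a linear
classifier for labelled data, with the labels absorbed into the columns, is the
\textit{primal} problem
\begin{equation}
\text{find } w \text{ with } A^Tw>\zeros. \tag{P}
\end{equation}
An obstruction to (P) is a solution of the \textit{dual} problem
\begin{equation}
\text{find a probability vector } p \text{ with } Ap=\zeros. \tag{D}
\end{equation}
When (P) is feasible, one would like the direction that satisfies it with the
most room to spare. This paper is about why repeatedly adding the worst
classified column leads to that direction.

\paragraph{Notation}
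The norm $\|\cdot\|$ is Euclidean and $\triangle$ is the set of probability
vectors in $\R^n$. The span and convex hull of the columns are $\lin(A)$ and
$\conv(A)$. We put $m(z):=\min_i z^Ta_i$, and call any column attaining this
minimum a \textit{worst mistake} of $z$, whatever the sign of $m(z)$.

\subsection{The Margin and the Perceptron}

The margin is $\rho:=\max_{\|w\|=1}m(w)$, so (P) is feasible exactly when
$\rho>0$. Fix a maximizing unit vector $w_*$. Written out, the definition says
\begin{equation}\label{eq:def}
w_*^Ta_i\ge\rho\quad\text{for all } i,
\qquad\qquad
m(z)\le\rho\|z\|\quad\text{for all } z\in\R^d.
\end{equation}
Ramdas and Pe\~na \cite{RP} work with the \textit{affine-margin} $\rho_A$, in
which $w$ ranges only over unit vectors of $\lin(A)$. If $\rho>0$ then
$\rho_A=\rho$, because projection onto $\lin(A)$ preserves $m$ and does not
increase norms. They write $\rho_A^+$ for this common value.

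\paragraph{The Normalized Perceptron}
This algorithm (NP) starts at any column $w_0$. For $t\ge1$ it takes a worst
mistake $a$ of $w_{t-1}$, with ties broken arbitrarily, and sets
$w_t=(1-\frac1t)w_{t-1}+\frac1t a$. Thus $w_t\in\conv(A)$, and the vectors
$s_t:=tw_t$ obey
\begin{equation}\label{eq:np}
s_0=\zeros,\qquad s_{t+1}=s_t+a\quad\text{for a column $a$ with } s_t^Ta=m(s_t).
\end{equation}

\paragraph{The Margin-Maximization Theorem}
There are four theorems in \cite{RP}: one of Gordan type, two of Hoffman type,
and Theorem~4, which says that $w_t/\|w_t\|$ converges to $w_*$ at rate
$4/(\rho\sqrt t)$. We take the last as the main theorem. It has the longest
proof, and it is the result cited in later work on margin maximization such as
\cite{JST}. Two older arguments also lead to it. Krauth and M\'ezard \cite{KM}
analyzed \eqref{eq:np} as the minimum-overlap (MinOver) rule, see also Martinetz
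\cite{M}. B\u{a}doiu and Clarkson \cite{BC} analyzed the same iteration as a
method for minimum enclosing balls. The Krauth--M\'ezard argument is the simplest
earlier proof that we know, and the closest to ours.

\subsection{Summary of Contributions}
\begin{itemize}
\item \textbf{Algorithmic}: Sec.~\ref{sec:np} proves the main theorem directly
from \eqref{eq:def} and \eqref{eq:np}. This proof is the point of the paper, and
it depends on nothing that follows it.
\item \textbf{Geometric}: Sec.~\ref{sec:geom} reads the proof as the invariance of
a paraboloid, and Sec.~\ref{sec:sharp} narrows the paraboloid to obtain the best
possible constant.
\item \textbf{Analytic}: Sec.~\ref{sec:gordan} derives the Gordan theorem of
\cite{RP} from the same iteration. It also recalls how the Hoffman bounds follow,
so that all four theorems are proved here in full.
\end{itemize}
Sec.~\ref{sec:disc} compares our proof with the earlier ones.

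\section{The Perceptron Algorithm: A Direct Proof}\label{sec:np}

The following is Theorem~4 of \cite{RP}, with $\sqrt2$ for $4$ and with
$\|a_i\|\le1$ for $\|a_i\|=1$.

\begin{theorem}\label{thm:main}
Suppose that (P) is feasible and $\|a_i\|\le1$ for all $i$. For every $t\ge1$ the
NP iterate $w_t$ is nonzero, and its direction $u_t:=w_t/\|w_t\|$ and margin
$\rho_t:=m(u_t)$ satisfy
\[
\rho-\rho_t~\le~\|u_t-w_*\|~\le~\frac{\sqrt2}{\rho\sqrt t}.
\]
\end{theorem}

\begin{proof}
Each step raises $w_*^Ts_t$ by at least $\rho$, so
$\|s_t\|\ge w_*^Ts_t\ge\rho t$. We claim that
\begin{equation}\label{eq:inv}
\|s_t\|~\le~R_t:=w_*^Ts_t+\frac1\rho .
\end{equation}
This holds for $t=0$. Assume it for $t$, and write $s=s_t$ and $R=R_t\ge1/\rho$.
Then
\begin{gather}
\|s+Rw_*\|^2~\le~R^2+2R\big(R-\tfrac1\rho\big)+R^2
~\le~\big(2R-\tfrac1{2\rho}\big)^2,\label{eq:a}\\[2pt]
m(s)+\rho R~\le~m(s+Rw_*)~\le~\rho\|s+Rw_*\|~\le~2\rho R-\tfrac12,
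\label{eq:b}\\[2pt]
\|s_{t+1}\|^2~\le~R^2+2m(s)+1~\le~R^2+2\rho R~\le~(R+\rho)^2 .\label{eq:c}
\end{gather}
Here \eqref{eq:b} uses \eqref{eq:def} and \eqref{eq:a}, while \eqref{eq:c} uses
\eqref{eq:np} and \eqref{eq:b}. Since $R+\rho\le R_{t+1}$, the claim follows.
Hence
\begin{equation}\label{eq:end}
\|u_t-w_*\|^2~=~\frac{2\,(\|s_t\|-w_*^Ts_t)}{\|s_t\|}~\le~\frac{2}{\rho^2t}.
\end{equation}
Finally, $u_t^Ta_i\ge w_*^Ta_i-\|u_t-w_*\|\ge\rho-\|u_t-w_*\|$ for every $i$.
\end{proof}

\subsection{Geometric Interpretation of the Invariant}\label{sec:geom}

If $s$ has height $x=w_*^Ts$ and distance $y$ from the line $\R w_*$, then
\eqref{eq:inv} reads $y^2\le 2x/\rho+1/\rho^2$. This is a solid paraboloid with
focus at the origin and axis $w_*$, and it does not depend on $t$. The iterates
climb it at linear speed, while its width grows only like the square root of the
height. Seen from the origin, they must therefore line up with the axis.

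The test vector $s+Rw_*$ is chosen for the following reason. Applying
\eqref{eq:def} to $s$ itself gives only $m(s)\le\rho R$, which does not pay for
the term $1$ in \eqref{eq:c}. But on the boundary of the paraboloid, $s$ and
$Rw_*$ have equal lengths and different directions. Adding them loses length,
while their values of $m$ at least add up. This forces the extra $-\frac12$ in
\eqref{eq:b}, which is just what \eqref{eq:c} requires.

\subsection{The Best Constant}\label{sec:sharp}

At the price of one limit, the same induction works for a narrower paraboloid.
For unit columns, the resulting upper bound can also be deduced from \cite{BC}.

\begin{proposition}\label{prop:sharp}
In Theorem~\ref{thm:main}, $\sqrt2$ can be replaced by $\sqrt{1-\rho^2}$. For each
$\rho\in(0,1)$, no smaller constant is valid for all $t$ and all matrices with
unit columns and margin $\rho$.
\end{proposition}

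\begin{proof}
Write $s=s_t$, $x=w_*^Ts$ and $\kappa=(1-\rho^2)/(2\rho)\ge0$. As in \eqref{eq:b},
$m(s)\le\rho(\|s+Lw_*\|-L)$ for all $L\ge0$. Letting $L\to\infty$ gives
$m(s)\le\rho x$. So if $\|s\|\le x+\kappa$, then
\[
\|s_{t+1}\|^2\le(x+\kappa)^2+2\rho x+1=(x+\rho+\kappa)^2
\le(w_*^Ts_{t+1}+\kappa)^2 .
\]
Thus \eqref{eq:inv} holds with $\kappa$ for $1/\rho$, and the identity in
\eqref{eq:end} gives the bound.

For the second statement, let $v_1,\dots,v_n$ be the unit vertices of a regular
simplex centered at the origin, so that $v_i^Tv_j=-1/(n-1)$ for $i\ne j$. Let $e$
be a unit vector orthogonal to them, and put $a_i=\rho e+\sqrt{1-\rho^2}\,v_i$.
Averaging over $i$ gives $m(w)\le\rho\,w^Te$, and $m(e)=\rho$. Hence the margin is
$\rho$ and $w_*=e$. A sum of distinct columns has a strictly smaller dot-product
with an unused column than with a used one, so the first $n$ steps use distinct
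columns. A sum of $t$ distinct $v_i$ has squared norm $t(n-t)/(n-1)$. For
$t\ge2$ and $n=t^2$, the angle $\theta$ between $u_t$ and $e$ therefore satisfies
\[
\tan^2\theta=\frac{1-\rho^2}{\rho^2t}\cdot\frac{n-t}{n-1}
=\frac{1-\rho^2}{\rho^2(t+1)} .
\]
Since $\|u_t-e\|=2\sin(\theta/2)$, along these instances
$\rho\sqrt t\,\|u_t-e\|\to\sqrt{1-\rho^2}$ as $t\to\infty$.
\end{proof}

\section{Gordan's and Hoffman's Theorems from the Perceptron}\label{sec:gordan}

In this section the columns have arbitrary lengths and (P) need not be feasible.
We use one growth estimate. Its case $\gamma=0$ is the classical one of Novikoff
\cite{N}, whose meaning for (D) is discussed by Li and Terlaky \cite{LT}. Related
estimates for $\gamma>0$ appear in \cite{PT}.

\begin{proposition}\label{prop:norm}
Let $\|a_i\|\le M$ for all $i$, and let $\gamma\ge0$. If $m(s)\le\gamma\|s\|$ for
all $s\in\lin(A)$, then $\|w_t\|\le\gamma+M/\sqrt t$ for all $t\ge1$.
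\end{proposition}

\begin{proof}
The bound $\|s_t\|\le\gamma t+M\sqrt t$ holds for $t=0$. If it holds for $t$, then
by \eqref{eq:np}
\[
\|s_{t+1}\|^2\le(\|s_t\|+\gamma)^2+M^2
\le\big(\gamma(t+1)+M\sqrt t\big)^2+M^2
\le\big(\gamma(t+1)+M\sqrt{t+1}\big)^2. \qedhere
\]
\end{proof}

In the setting of Theorem~\ref{thm:main}, taking $\gamma=\rho$ and $M=1$ gives
\[
\rho\le\|w_t\|\le\rho+\frac1{\sqrt t},\qquad
\|w_t-\rho w_*\|\le(\|w_t\|-\rho)+\rho\|u_t-w_*\|\le\frac{1+\sqrt2}{\sqrt t}.
\]
So the two by-products of the original proof are retained: $\|w_t\|$ estimates the
margin, and $w_t\to\rho w_*$ (see \cite[Proposition~6 and Corollary~2]{RP}).

\subsection{Gordan's theorem}

\begin{theorem}[{\cite[Theorem~1]{RP}}]\label{thm:gordan}
Let $A$ be any matrix and $\gamma\ge0$. In each item, exactly one of the two
alternatives holds.
\begin{enumerate}
\item Some unit $w\in\lin(A)$ has $A^Tw>\zeros$; or $\zeros\in\conv(A)$.
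\item Some unit $w\in\lin(A)$ has $A^Tw>\gamma\ones$; or some $v\in\conv(A)$ has
$\|v\|\le\gamma$.
\item Some unit $w\in\lin(A)$ has $A^Tw>-\gamma\ones$; or every $v\in\lin(A)$ with
$\|v\|\le\gamma$ lies in $\conv(A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $m(w)\le w^Tv$ for all $v\in\conv(A)$. This shows that the alternatives
exclude each other (in item~3, take $v=-\gamma w$).

If the first alternative of item~2 fails, then Proposition~\ref{prop:norm}
applies. Any limit point $v$ of $(w_t)$ in the compact set $\conv(A)$ then has
$\|v\|\le\gamma$. Item~1 is the case $\gamma=0$.

If the first alternative of item~3 fails, take $v\in\lin(A)$ with
$\|v\|\le\gamma$. The vectors $a_i-v$ lie in $\lin(A)$, and every unit
$w\in\lin(A)$ has $\min_iw^T(a_i-v)\le-\gamma+\|v\|\le0$. Item~1 for these vectors
puts $\zeros$ in their convex hull, so $v\in\conv(A)$.
\end{proof}

\subsection{Hoffman's theorems}

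Each of the two error bounds now follows by one explicit correction. These
deductions are the ones in \cite{RP}, and we include them only for completeness.

\begin{corollary}[{\cite[Theorems~2 and 3]{RP}}]\leavevmode
\begin{enumerate}
\item Let $\rho_A<0$ and let $W=\{x\ge\zeros:Ax=b\}$ be nonempty. Every
$x\ge\zeros$ is within $\ell_1$-distance $\lambda:=\|Ax-b\|/|\rho_A|$ of $W$.
\item Let $\rho>0$ and $S=\{y:A^Ty\ge c\}$. Every $w\in\R^d$ is within Euclidean
distance $\mu:=\max_i\max\{c_i-w^Ta_i,0\}/\rho$ of $S$.
\end{enumerate}
\end{corollary}

\begin{proof}
For item~1 we may assume $\lambda>0$. The vector $(b-Ax)/\lambda$ lies in
$\lin(A)$ and has norm $|\rho_A|$. By item~3 of Theorem~\ref{thm:gordan} with
$\gamma=|\rho_A|$, it equals $Ap$ for some $p\in\triangle$. Then
$x+\lambda p\in W$. For item~2, \eqref{eq:def} gives $w+\mu w_*\in S$.
\end{proof}

\section{Discussion}\label{sec:disc}

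\subsection{Subgradients, Enclosing Balls and MinOver}

Each earlier route to Theorem~\ref{thm:main} first establishes a structural fact
about the optimum, and then runs a recursion.

Ramdas and Pe\~na \cite{RP} introduce the function $\frac12\|w\|^2-m(w)$, locate
its minimizer at $\rho w_*$, and recognize NP as a subgradient method for it.
Strong convexity gives a recursion for $\|w_t-\rho w_*\|^2$ with time-dependent
coefficients. A further estimate, for which they use the minimax formula for
$\rho$, passes from $w_t$ to its direction.

For unit columns, a worst mistake of $w_t$ is a column farthest from $w_t$. So NP
is the iteration of B\u{a}doiu and Clarkson \cite{BC}, who show that it comes
within $r/\sqrt t$ of the center of the minimum enclosing ball, $r$ being the
radius. They use the lemma that every closed half-space containing the center
contains a data point on the sphere. To reach Theorem~\ref{thm:main}, one must
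also identify the center with $\rho w_*$ and then normalize.

Krauth and M\'ezard \cite{KM} (see also \cite{M}) split $s_t$ into components
along and orthogonal to $w_*$. A perturbation argument shows that the worst
mistake never makes an acute angle with the orthogonal component, since otherwise
a sufficiently small tilt of $w_*$ would improve the margin. The two components
are then estimated separately, and their ratio bounds the angle. Martinetz
\cite{M} also obtains a rate $O(1/t)$ for each fixed data set. By
Proposition~\ref{prop:sharp}, the constant in such a bound on the angle cannot
depend on $\rho$ alone.

The Krauth--M\'ezard proof is already short, and our gain over it lies mainly in
what can be left out. The proof of Theorem~\ref{thm:main} has no perturbation
lemma, no orthogonal decomposition and no limit. Its invariant
$\|s_t\|-w_*^Ts_t$ is already the numerator of the squared error in
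\eqref{eq:end}. First-order optimality, in the form $m(s)\le\rho\,w_*^Ts$, enters
this paper only in the optional Proposition~\ref{prop:sharp}.

Several ingredients have precedents. The bound $w_*^Ts_t\ge\rho t$ and the
expansion of $\|s_{t+1}\|^2$ are from Novikoff \cite{N}. A norm minus a
dot-product with the target is a measure of progress of the kind used for mistake
bounds by Grove, Littlestone and Schuurmans \cite{GLS}. Step \eqref{eq:b} is a
quantitative form of the familiar midpoint proof that $w_*$ is unique, and it
takes the place of the Krauth--M\'ezard tilt. Comparing an iterate with a point of
similar length on the optimal ray is also done in the study of gradient methods
for separable data \cite{JT,YHWL}. What we have not seen before is the invariant
\eqref{eq:inv} for this iteration, and the induction
\eqref{eq:a}--\eqref{eq:c} that proves it.

\subsection{Summary}

The Cauchy--Schwarz inequality gives $w_*^Ts_t\le\|s_t\|$. For the worst-mistake
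Perceptron the reverse inequality holds up to the additive constant $1/\rho$, at
all times. One use of the definition of the margin per step proves this, and
dividing by $\|s_t\|\ge\rho t$ gives the margin-maximization theorem.

\end{document}
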